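# Which cellwise outliers can an equivariant estimator resist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlying cells can be spread over many rows of an $n\times d$ data matrix. Raymaekers and Rousseeuw showed that this limits the breakdown value of orthogonally equivariant location estimators to about $1/d$, with similar bounds for covariance and regression. This article replaces those bounds by exact conditions, for arbitrary patterns of outlying cells. For location, a pattern can be resisted precisely when its clean rows outnumber the outlying cells in each column, and a single fast estimator resists all such patterns. The best breakdown value that can hold at almost every dataset is thus $\lceil n/(d+1)\rceil/n$. An exact criterion is also obtained for every subgroup of the orthogonal group. For affine equivariant covariance estimators, the attainable explosion and implosion values are those with $\varepsilon^++d\,\varepsilon^-\le1$. A similar result holds in regression, and in both settings a casewise breakdown value of 50% cuts the earlier bound in half.

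## 1 Introduction

A statistical analysis should not be ruined by a few wrong numbers, and ideally it should not depend on the coordinate system either. When entire cases are outlying these wishes are compatible, as there are equivariant estimators that withstand almost 50% of bad rows.

They come into conflict in the cellwise model of Alqallaf et al. (2009), where individual entries of the data matrix are replaced. Raymaekers and Rousseeuw (2023) proved that the cellwise breakdown value of an orthogonally equivariant location estimator is at most

$$\lceil n/d\rceil/n. \tag{1}$$

They also obtained the bound $\lceil (n-1)/d\rceil/n$ for the implosion of affine equivariant covariance estimators, and for regression and scale equivariant estimators with $p=d-1$ regressors.

This leaves several questions. Can the bounds be reached? What happens when some variables are more contaminated than others, or when there are outlying cases as well? And does it help to require less equivariance? We answer these questions by determining which patterns of outlying cells can be resisted. Table 1 shows what this implies for breakdown values.

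| Setting | Equivariance | Earlier bound | Optimum | Optimum at 50% casewise breakdown |
|---|---|---|---|---|
| location | orthogonal | $1/d$ | $1/(d+1)$ | $1/(d+1)$ |
| location, covariance | affine | $1/d$ | $1/(d+1)$ | $1/(2d)$ |
| regression | regression | $1/2$ | $1/(p+2)$ | $1/(p+2)$ |
| regression | regression and scale | $1/(p+1)$ | $1/(p+2)$ | $1/(2p+2)$ |

*Table 1: Cellwise breakdown values that can hold at almost every dataset, for $n\to\infty$. For covariance, both explosion and implosion count as breakdown.*

Section 2 reviews the work we build on. Section 3 contains the new results, the main one being Proposition 1. Section 4 discusses their scope and Section 5 concludes.

## 2 Earlier work on breakdown and equivariance

### 2.1 Upper bounds

For the casewise breakdown value of Donoho and Huber (1983), the classical bounds are $\lfloor(n+1)/2\rfloor/n$ for location (see Lopuhaä and Rousseeuw, 1991), $\lfloor(n-d+1)/2\rfloor/n$ for covariance (Davies, 1987), and $\lfloor(n-p+1)/2\rfloor/n$ for regression (Rousseeuw, 1984). Davies and Gather (2005) unified their proofs, in which two contaminated datasets are related by a large transformation. We use this principle too, but we allow the two datasets to stem from different clean ones. Our trade-offs extend the known fact that a high breakdown value forces an exact fit property (Rousseeuw and Leroy, 1987).

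In the cellwise setting, Alqallaf et al. (2009) gave an asymptotic bound of order $1/d$ under affine equivariance and an additional consistency condition. Raymaekers and Rousseeuw (2023) derived (1) by moving every case onto a hyperplane at the cost of one cell, a device that we borrow. Their bounds are still the ones given in the recent survey of Hubert et al. (2026).

### 2.2 Estimators

The cellMCD and cellLTS methods (Raymaekers and Rousseeuw, 2022, 2026) reach about 50% by giving up the equivariances considered here. The estimators below keep them, and are built from familiar ingredients.

For location we combine nearest neighbor balls, as in Hsu and Sabato (2016), with a selection rule in the style of Lepski (1990). For general groups we use the minimum distance principle (Donoho and Liu, 1988). The covariance estimator uses scales of projections, like those of Maronna et al. (1992). In regression we use weighted versions of least quantile regression (Rousseeuw, 1984) and of the slowly varying loss functions that Mizera and Müller (1999) studied for fixed designs.

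## 3 Breakdown values

Throughout $n>d\ge2$. A dataset is an $n\times d$ matrix $X$ with cases $x_1,\dots,x_n$ and diameter $\Delta=\max\|x_i-x_k\|$. Estimators are assumed to be Borel measurable, and "almost every" refers to Lebesgue measure on $\mathbb R^{n\times d}$.

A *pattern* is an $n\times d$ matrix $W$ of zeroes and ones, in which the ones mark cells that may be replaced. We write

- $c(W)$ for the number of clean rows, that is, rows without a mark;
- $f_j(W)$ for the number of marks in column $j$, and $f(W)=\max_jf_j(W)$;
- $V_i(W)$ for the span of the basis vectors $e_j$ with $W_{ij}=1$.

Let $N_W(X)$ be the set of datasets $Y$ that agree with $X$ outside the marks of some row permutation of $W$. An estimator *resists* $W$ at $X$ if it is bounded on $N_W(X)$.

The *cellwise breakdown value* at $X$ is the smallest $m/n$ for which some pattern with $f(W)\le m$ is not resisted. This is the quantity bounded in (1). Such patterns have $c(W)\ge\max(n-dm,0)$, with equality for a pattern $W_m^{\rm cell}$ whose $m$ marks per column overlap as little as possible. The *casewise breakdown value* uses instead the pattern $W_r^{\rm case}$ with $r$ fully marked rows, for which $c=n-r$ and $f=r$.

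An estimator *guarantees* a breakdown value $\varepsilon\in\{1/n,2/n,\dots,1\}$ if its breakdown value is at least $\varepsilon$ at almost every dataset. The proofs for this section are collected in the Appendix.

### 3.1 Breakdown of location estimators

For a matrix group $G$, a location estimator is *$G$-equivariant* if

$$\hat\mu(XQ^\top+1_nv^\top)=Q\hat\mu(X)+v\qquad\text{for all } Q\in G,\ v\in\mathbb R^d .$$

The groups $SO(d)$, $O(d)$ and $GL(d)$ give rotation, orthogonal and affine equivariance. The first of these is the weakest.

We start by constructing an estimator. For $1\le h\le n$, let $\rho_h$ be the smallest radius of a closed ball that is centered at a data point and contains at least $h$ data points. Let $a_h$ be the center of that ball, averaged in case of ties. Let $B_h$ be the closed ball with center $a_h$ and radius $4d\rho_h$.

Put $h_0=\lceil n/(d+1)\rceil$. The *score* of a point is the number of balls in the sequence $B_n,B_{n-1},\dots,B_{h_0}$ that contain it, counted until the first ball that does not. Define $\hat\mu_B$ as the first point of maximal score in the list formed by the sample mean and $a_n,\dots,a_{h_0}$. This estimator is orthogonally and scale equivariant, and takes $O(n^2(d+\log n))$ operations.

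**Proposition 1.**

*(a) If $c(W)\le f(W)$, a rotation equivariant location estimator resists $W$ at almost no dataset, and an affine equivariant one resists it at no dataset.*

*(b) If $c(W)>f(W)$, then $\hat\mu_B$ resists $W$ at every dataset $X$, with $\|\hat\mu_B(Y)-x_1\|\le 6d\Delta$ for all $Y\in N_W(X)$.*

*(c) For i.i.d. data from a nonsingular Gaussian distribution, almost surely $\hat\mu_B$ equals the sample mean for all large $n$.*

The idea behind (a) is that a far outlying cell acts as a lever. A tiny rotation hardly moves the clean cases, but it carries a case with a huge cell a long way sideways. For those cases the rotation can undo a large translation.

As an example, $r$ outlying cases together with $m_j$ further outlying cells in each column $j$ can always be resisted if and only if

$$n>2r+\sum_j m_j+\max_j m_j .$$

For breakdown values we obtain the following.

**Corollary 1.** *The cellwise breakdown value of any rotation equivariant location estimator is at most*

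$$\Big\lceil\frac n{d+1}\Big\rceil\Big/n \tag{2}$$

*at almost every dataset, and at every dataset under affine equivariance. At every dataset, $\hat\mu_B$ has a cellwise breakdown value of at least (2), as well as the maximal casewise breakdown value $\lfloor(n+1)/2\rfloor/n$.*

The value (2) is also reached by an affine equivariant estimator, the Tukey median. By the centerpoint theorem (Rado, 1946), every closed halfspace containing the Tukey median holds at least $h_0$ data points. With fewer than $h_0$ replaced cells per column, each of its coordinates therefore stays in the range of the original column. This is the casewise argument of Donoho and Gasko (1992), applied per column.

Raymaekers and Rousseeuw proved (1) for all estimators that lie in every affine subspace containing the data. That property alone cannot yield (2). Indeed, the point of the convex hull nearest to the coordinatewise median has the property, and it stays bounded for $m<n/d$ because the median does and a clean row remains.

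Unlike (1), the bound (2) allows a null set of exceptions. This cannot be avoided, since an estimator can be tailored to one dataset.

**Proposition 2.** *For almost every $X$ there is an orthogonally equivariant location estimator, depending on $X$ and invariant to the order of the cases, whose cellwise breakdown value at $X$ is at least $1/d-3(d+1)/(4n)$.*

### 3.2 Breakdown under smaller groups

One might hope to gain robustness by keeping only some of the orthogonal transformations. Let $G$ be any subgroup of $O(d)$, and let $\mathcal W$ be a nonempty family of patterns that is closed under row permutations. Define

$$\kappa=\inf\ \max_{i}\ \operatorname{dist}\big(w,\;QV_i(W)+V_i(W')\big),$$

where the infimum is over unit vectors $w$, matrices $Q\in G$ and patterns $W,W'\in\mathcal W$. Note that $\kappa$ involves neither data nor estimators.

**Proposition 3.** *A $G$-equivariant location estimator that resists all patterns in $\mathcal W$ at almost every dataset exists if and only if $\kappa>0$. In that case there is one with $\|\hat\mu(Y)-x_1\|\le2\Delta/\kappa$ for every $X$, every $W\in\mathcal W$ and every $Y\in N_W(X)$.*

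The coordinatewise median has a cellwise breakdown value of about 50%, and is equivariant for permutations and sign changes of the variables. It turns out that a single further orthogonal symmetry already has a price.

**Corollary 2.** *Suppose that a $G$-equivariant location estimator guarantees the cellwise breakdown value $\varepsilon$.*

*(a) If $G$ contains a matrix that is not a signed permutation, then $\varepsilon\le2\lceil n/5\rceil/n\approx2/5$.*

*(b) If $G$ is infinite, then $\varepsilon\le\lceil n/3\rceil/n\approx1/3$.*

*The constants $2/5$ and $1/3$ cannot be lowered in any dimension. For $d=2$, the first is attained for every finite group in (a) and the second for every infinite group.*

### 3.3 Breakdown of affine equivariant location and covariance estimators

Under orthogonal equivariance one estimator handles all patterns that can be handled at all. Under affine equivariance this is no longer so, because resisting one pattern rules out resisting another.

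A covariance estimator takes positive semidefinite values, and is affine equivariant if $\hat\Sigma(XA^\top+1_nv^\top)=A\hat\Sigma(X)A^\top$ for all $v$ and all nonsingular $A$. It *explodes* under $W$ at $X$ if its largest eigenvalue $\lambda_1$ is unbounded on $N_W(X)$. It *implodes* if its smallest eigenvalue $\lambda_d$ has infimum zero there. The explosion and implosion breakdown values are defined accordingly. A dataset is in *general position* if no $d+1$ of its cases lie on a hyperplane.

Fix an integer $0\le q<n-d$. Let $L(u)$ be the length of the shortest interval containing $n-q$ of the projections $u^\top y_i$, and consider the compact symmetric convex set

$$K=\{v:\ |u^\top v|\le L(u)\ \text{ for all } u\in\mathbb R^d\}.$$

Let $\hat\Sigma_q$ be the covariance matrix of the uniform distribution on $K$, or zero if $K$ has no interior. Let $\hat\mu_q$ be the point $a_{q+1}$ of Section 3.1 computed with the Mahalanobis distance of $\hat\Sigma_q$, or the mean if $\hat\Sigma_q=0$. Transforming the data by $A$ turns $K$ into $AK$, so both estimators are affine equivariant.

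**Proposition 4.**

*(a) Let $\hat\Sigma$ be affine equivariant and explode under $W'$ at almost no dataset. If $c(W)\le f(W')+d$, then it implodes under $W$ at almost every dataset.*

*(b) Let $\hat\mu$ be affine equivariant and resist $W'$ at almost every dataset. If $c(W)\le f(W')$, then it resists $W$ at almost no dataset.*

*(c) At any dataset in general position, $\hat\Sigma_q$ does not explode under $W$ if $f(W)\le q$, and does not implode under $W$ if $c(W)>q+d$. When both conditions hold, $\hat\mu_q$ resists $W$.*

Parts (a) and (c) match exactly, which gives the complete trade-off for covariance.

**Corollary 3.** *An affine equivariant covariance estimator that guarantees the explosion value $\varepsilon^+$ and the cellwise implosion value $\varepsilon^-$ exists if and only if*

$$\varepsilon^++d\,\varepsilon^-\le1. \tag{3}$$

*This holds whether $\varepsilon^+$ is casewise or cellwise.*

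*An affine equivariant location estimator that guarantees the casewise value $\varepsilon_1$ and the cellwise value $\varepsilon_2$ satisfies $\varepsilon_1+d\,\varepsilon_2\le1+d/n$. Such an estimator exists when $\varepsilon_1+d\,\varepsilon_2\le1$ and $\varepsilon_2\le\varepsilon_1\le\lfloor(n-d+1)/2\rfloor/n$.*

By (3), the earlier implosion bound of about $1/d$ can only be approached by estimators whose explosion value tends to zero. For instance, with $n=100$ and $d=4$ the earlier bound is 25%. Equal protection against explosion and implosion allows 20%, and the maximal casewise breakdown value of 48% leaves 13%.

### 3.4 Breakdown in regression

Now the dataset $Z$ has rows $(x_i^\top,y_i)$, with $p=d-1$ regressors and a response $y_i$, so $f_d(W)$ counts the marked responses. The model is $y_i=\tilde x_i^\top\gamma+\text{noise}$, with $\tilde x_i=(1,x_i^\top)^\top$.

An estimator is *regression equivariant* if adding $\tilde x_i^\top v$ to each $y_i$ adds $v$ to $\hat\gamma$. It is *scale equivariant* if multiplying the responses by a constant multiplies $\hat\gamma$ by that constant. Estimators are only defined when the $\tilde x_i$ span $\mathbb R^d$, and we put $\|\hat\gamma\|=\infty$ otherwise. The design is in *general position* if any $d$ of the $\tilde x_i$ are linearly independent.

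We use the weighted residuals $r_i(\gamma)=|y_i-\tilde x_i^\top\gamma|/\|\tilde x_i\|$. Let $\hat\gamma_{\log}$ minimize $\sum_i\log(1+r_i(\gamma))$. For $0\le q<n-p$, let $\hat\gamma_q$ minimize the $(n-q)$-th smallest of the $r_i(\gamma)$. If the minimizer is not unique we take the center of the smallest ball containing all minimizers, or the least squares fit if they form an unbounded set. Both estimators are regression equivariant, and $\hat\gamma_q$ is also scale equivariant.

**Proposition 5.**

*(a) If $c(W)\le f_d(W)+p$, a regression equivariant estimator resists $W$ at almost no dataset.*

*(b) Let $\hat\gamma$ be regression and scale equivariant and resist $W'$ at almost every dataset. If $c(W)\le f_d(W')+p$, then it resists $W$ at almost no dataset.*

*(c) At any dataset whose design is in general position, $\hat\gamma_{\log}$ resists all $W$ with $c(W)>f_d(W)+p$, and $\hat\gamma_q$ resists all $W$ with $f_d(W)\le q<c(W)-p$.*

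So in regression it is scale equivariance that creates the trade-off.

**Corollary 4.** *Let $\varepsilon_2\le\varepsilon_1$. A regression and scale equivariant estimator that guarantees the casewise value $\varepsilon_1$ and the cellwise value $\varepsilon_2$ exists if and only if*

$$\varepsilon_1\le\lfloor(n-p+1)/2\rfloor/n\qquad\text{and}\qquad\varepsilon_1+(p+1)\,\varepsilon_2\le1+1/n .$$

## 4 Discussion and challenges

Proposition 1(a) applies with probability one to data drawn from any density, whatever the estimator does elsewhere. The negative results of Sections 3.2 and 3.3 and Proposition 5(b) are of a different kind. They limit what can be guaranteed at almost all datasets, and do not exclude better behavior on a restricted class of datasets.

One gap remains. For affine equivariant location, the conditions in Proposition 4(b) and (c) differ by $d$ rows. This affects neither Corollary 1 nor Table 1. For purely casewise patterns it is the gap discussed by Rousseeuw (2005), and we do not close it here.

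Finally, apart from $\hat\mu_B$ the estimators were designed to show that the bounds are sharp. We make no claims about their efficiency or computation time.

## 5 Conclusion

For the usual equivariances, robustness to a pattern of outlying cells is governed by the number of clean rows and the number of outliers per column. This yields optimal breakdown values below the earlier bounds, and quantifies how much cellwise robustness must be given up for casewise robustness. For location, a cellwise breakdown value near 50% is compatible with no orthogonal symmetries beyond those of the coordinatewise median.

## Appendix

We first deal with measurability. For a Borel function $\varphi$ with values in $[0,\infty]$, put

$$E_M(W)=\{X:\ \varphi\le M\text{ on }N_W(X)\},\qquad M=1,2,\dots$$

Unless stated otherwise, $\varphi$ is the norm of the estimator. The complement of $E_M(W)$ is a projection of a Borel set, so it is analytic and hence Lebesgue measurable.

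Write $\operatorname{cen}(C)$ for the center of the smallest ball containing a nonempty bounded set $C$. It commutes with similarity transformations and lies in the closed convex hull of $C$.

The estimator $\hat\Sigma_q$ is Borel by Fubini's theorem, since $\{(Y,v):v\in K\}$ is closed. The estimator $\hat\mu_q$ is a semialgebraic function of $Y$ and $\hat\Sigma_q(Y)$. All other estimators we construct are semialgebraic by the Tarski–Seidenberg theorem, and hence Borel. For $\hat\gamma_{\log}$, write the objective as a product. For Proposition 3, use that the closure of $G$ is a compact matrix group and thus a real algebraic set.

The first lemma follows the usual proof of Steinhaus's theorem (Stromberg, 1972).

**Lemma 1.** *Let $\Phi_t$ and $\Phi$ be measure preserving homeomorphisms of an open set $\Omega\subset\mathbb R^{n\times d}$, with $\Phi_t\to\Phi$ uniformly on compact sets as $t\to\infty$. Let $E$ and $F$ be measurable sets such that $E\cap\Phi^{-1}(F)$ has positive measure. Then for all large $t$ there is an $X\in E\cap\Omega$ with $\Phi_t(X)\in F$.*

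*Proof.* Take a compact $C\subset E\cap\Phi^{-1}(F)$ of positive measure, and an open $U\supset\Phi(C)$ of less than twice that measure. For large $t$ we have $\Phi_t(C)\subset U$. So $\Phi_t(C)$ meets $\Phi(C)$, which is contained in $F$. ∎

**Lemma 2.** *Let $G\subset O(d)$ and let $\hat\mu$ be $G$-equivariant. Suppose that $Q_t\in G$ converge to a matrix $Q$, and that unit vectors $w_t$ satisfy*

$$\operatorname{dist}\big(w_t,\,Q_tV_i(W)+V_i(W')\big)\to0\qquad\text{for all } i .$$

*Then the datasets $X$ for which $\hat\mu$ resists $W$ at $X$ and resists $W'$ at $XQ^\top$ form a null set.*

*Proof.* Put $\Phi(X)=XQ^\top$. If the claim fails, then $E_M(W)\cap\Phi^{-1}(E_M(W'))$ has positive measure for some $M$. Put $D=3M$. Choose $u_{it}\in V_i(W)$ and $u'_{it}\in V_i(W')$ with

$$\eta_{it}=Q_tu_{it}-u'_{it}-w_t\to0 .$$

Let $\Phi_t(X)$ have the cases $x_i'=Q_tx_i+D\eta_{it}$. The $\Phi_t$ are isometries of $\mathbb R^{n\times d}$ that converge to $\Phi$ uniformly on compact sets. Lemma 1 thus gives a $t$ and an $X\in E_M(W)$ with $X'=\Phi_t(X)\in E_M(W')$.

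The cases $y_i=x_i+Du_{it}$ and $y_i'=x_i'+Du_{it}'$ form datasets $Y\in N_W(X)$ and $Y'\in N_{W'}(X')$. They satisfy $y_i'=Q_ty_i-Dw_t$. By equivariance $D=\|Q_t\hat\mu(Y)-\hat\mu(Y')\|\le2M$, a contradiction. ∎

**Proof of Proposition 1.** (a) We may assume $f_1(W)=f(W)$. Let $S$ be the set of clean rows. Since $|S|\le f_1(W)$, we can form $W'$ by interchanging these rows with $|S|$ rows that are marked in column 1. Note that $N_{W'}(X)=N_W(X)$. Every row $i$ is of one of three types:

1. $i\in S$, and then $W'_{i1}=1$;
2. $W_{i1}=1$;
3. neither of these, and then $W_{ij}=W'_{ij}=1$ for some $j\ge2$.

Put $u=e_2+\dots+e_d$ and $A=e_1u^\top-ue_1^\top$. Then $A$ is skew-symmetric and $Ae_j=e_1$ for all $j\ge2$. The rotations $Q_t=\exp(A/t)$ tend to $I$. For the three types of rows, the space $Q_tV_i(W)+V_i(W')$ contains

$$e_1,\qquad Q_te_1,\qquad t(Q_te_j-e_j)$$

respectively. All of these vectors tend to $e_1$. Lemma 2 with $w_t=e_1$ and $Q=I$ proves the first claim.

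Now let $\hat\mu$ be affine equivariant, and suppose $\|\hat\mu\|\le M$ on $N_W(X)$ for some $X$. For $D>0$, the affine bijection $g(y)=y+(u^\top y-D)e_1$ changes only the first coordinate. Put $y_i=x_i$ in rows of type 1 and $y_i=g^{-1}(x_i)$ in rows of type 2. In rows of type 3, change cell $j$ so that $u^\top y_i=D$, which makes $g(y_i)=y_i$. Then $Y\in N_W(X)$ and $g(Y)\in N_{W'}(X)$. Therefore

$$2M\ge\|g(\hat\mu(Y))-\hat\mu(Y)\|=|u^\top\hat\mu(Y)-D|\ge D-\sqrt d\,M,$$

which is false for large $D$.

(b) Translate the data so that $x_1=0$, and write $c=c(W)$ and $f=f(W)$. From $n-c\le df<dc$ we get $c\ge h_0$. The clean rows show that $\rho_c\le\Delta$ for the dataset $Y$. Let $k\ge c$ be the largest index with $\rho_k\le\Delta$.

For $h\ge k$ we have $h>f$, so any $h$ rows of $Y$ contain an original cell in each column. Each coordinate of an optimal center is thus at most $\Delta+\rho_h$ in absolute value, which gives $\|a_h\|\le\sqrt d\,(\Delta+\rho_h)$. For $h>k$ we have $\rho_h>\Delta$, and hence

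$$\|a_h-a_k\|\le\sqrt d\,(3\Delta+\rho_h)\le4d\rho_h .$$

So $a_k$ lies in all of $B_n,\dots,B_k$. The score of $\hat\mu_B(Y)$ is at least that of $a_k$, so $\hat\mu_B(Y)\in B_k$. It follows that $\|\hat\mu_B(Y)\|\le2\sqrt d\,\Delta+4d\Delta\le6d\Delta$.

(c) Let $\mu$ be the true mean. Balls form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly, almost surely. For large $n$, every ball with at least $h_0$ data points therefore has probability above $1/(3d+1)$. Since the density is bounded, its radius $\rho$ exceeds a fixed $\rho_0>0$.

Let $b$ be the distance from its center to $\mu$, and suppose $b\ge3d\rho$. Project on the line through $\mu$ and the center. A centered normal density decreases on $[0,\infty)$, so the interval $[b-\rho,b+\rho]$ has probability at most $\rho/(b+\rho)\le1/(3d+1)$, a contradiction.

Hence $\|a_h-\mu\|\le3d\rho_h$ for all $h\ge h_0$. Eventually the sample mean is within $d\rho_0$ of $\mu$. It then lies in every $B_h$ and is selected. ∎

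**Proof of Corollary 1.** For $m=h_0$ we have $\max(n-dm,0)\le m$, so Proposition 1(a) applies to $W_m^{\rm cell}$. If $f(W)<h_0$, then $(d+1)f(W)<n$, so $c(W)\ge n-df(W)>f(W)$ and Proposition 1(b) applies. It also applies to $W^{\rm case}_r$ whenever $2r<n$. ∎

**Proof of Proposition 2.** For almost every $X$ the entries are algebraically independent over $\mathbb Q$. Fix such an $X$, and put $R=\max\|x_i\|$ and $\nu=d(d+1)/2$. Let $m$ be the largest integer with $2(n-dm)>3\nu$. Then $m+1\ge n/d-3(d+1)/4$. We may assume $m\ge0$, and it suffices to resist all patterns with $f\le m$.

Let $\mathcal N$ consist of the datasets obtained from $X$ by replacing at most $m$ cells per column and then reordering the rows. Put

$$C(Y)=\{g^{-1}(0):\ g\text{ is an isometry of }\mathbb R^d\text{ with } g(Y)\in\mathcal N\}.$$

Define $\hat\mu(Y)=\operatorname{cen}(C(Y))$ if $C(Y)$ is nonempty and bounded, and take the mean otherwise. This estimator is orthogonally equivariant and ignores the order of the cases.

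Let $Y$ arise from $X$ by replacing at most $m$ cells per column, so that $0\in C(Y)$. Suppose that $g(x)=Qx+v$ is an isometry with $g(Y)\in\mathcal N$. It suffices to show that $\|g^{-1}(0)\|=\|v\|\le2R$.

There are a permutation $\pi$ and patterns $W,W'$ with $f\le m$ such that $y_i-x_i\in V_i(W)$ and $g(y_i)-x_{\pi(i)}\in V_i(W')$. Hence

$$Qx_i+v-x_{\pi(i)}\in\Lambda_i:=QV_i(W)+V_i(W'). \tag{4}$$

If some row is clean in both patterns, then (4) gives $\|v\|\le2R$.

Otherwise, since the two patterns have at most $2dm$ marks in total, at least $2(n-dm)>3\nu$ rows have exactly one mark in $W$ and $W'$ together. Each set $\{i,\pi(i)\}$ meets at most two other such sets. So we can select more than $\nu$ of these rows for which the sets $\{i,\pi(i)\}$ are disjoint.

The isometry group is a variety of dimension $\nu$ defined over $\mathbb Q$. The field $\mathbb F$ generated by the entries of $Q$ and $v$ thus has transcendence degree at most $\nu$. For some selected $i$, the entries of the rows indexed by $\{i,\pi(i)\}$ must then be algebraically independent over $\mathbb F$. Indeed, otherwise the entries of $X$ would have transcendence degree below $nd-\nu$ over $\mathbb F$, and below $nd$ over $\mathbb Q$.

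For this $i$ the space $\Lambda_i$ is a line, and $\Lambda_i^\perp$ has a nonempty basis with entries in $\mathbb F$. For each basis vector $w$, the relation $w^\top(Qx_i+v-x_{\pi(i)})=0$ from (4) must be trivial as a polynomial in the entries of those rows. This forces $\pi(i)=i$, $Q^\top w=w$ and $w^\top v=0$.

So $Q$ fixes $\Lambda_i^\perp$ pointwise, $Q\Lambda_i=\Lambda_i$, and $v\in\Lambda_i$. As $\Lambda_i$ is spanned by some $e_j$ or $Qe_j$, it is spanned by $e_j$. Thus $g$ changes only coordinate $j$, by $z\mapsto\pm z+v_j$. Since $2m\le dm<n$, some row $k$ has $W_{kj}=W'_{kj}=0$. Then $x_{\pi(k)j}=\pm x_{kj}+v_j$, so $\|v\|=|v_j|\le2R$. ∎

**Proof of Proposition 3.** Suppose $\kappa=0$. There are finitely many patterns and $O(d)$ is compact, so the assumption of Lemma 2 holds for some $W,W'\in\mathcal W$. Hence no $G$-equivariant estimator resists both at almost every dataset.

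Suppose $\kappa>0$. For any dataset $Y$ define the continuous function

$$\sigma(\theta)=\inf_{Q\in G,\,W\in\mathcal W}\ \max_i\ \operatorname{dist}\big(y_i-\theta,\,QV_i(W)\big),$$

which is unchanged when $G$ is replaced by its closure. For $Q,Q'\in G$ and $W,W'\in\mathcal W$ we have

$$\operatorname{dist}\big(\theta'-\theta,\,QV_i(W)+Q'V_i(W')\big)\le\operatorname{dist}\big(y_i-\theta,\,QV_i(W)\big)+\operatorname{dist}\big(y_i-\theta',\,Q'V_i(W')\big).$$

Applying $Q'^{-1}$ shows that the maximum over $i$ of the left side is at least $\kappa\|\theta-\theta'\|$. Therefore

$$\kappa\|\theta-\theta'\|\le\sigma(\theta)+\sigma(\theta'). \tag{5}$$

In particular the minimizers of $\sigma$ form a nonempty compact set $C$, and $\hat\mu(Y)=\operatorname{cen}(C)$ is $G$-equivariant. If $Y\in N_W(X)$ with $W\in\mathcal W$, then $\sigma(x_1)\le\Delta$. By (5), all of $C$ lies within $2\Delta/\kappa$ of $x_1$, and so does $\hat\mu(Y)$. ∎

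**Proof of Corollary 2.** We apply Proposition 3 to the family of all patterns with $f\le m$. A row of the pair $(W,W')$ is described by its two sets of marked columns. Write $J=\{1,\dots,d\}$.

(a) An orthogonal $Q$ that is not a signed permutation has two nonzero entries $Q_{kj}$ and $Q_{kl}$ in some row $k$. Split the $n$ rows into five groups of size at most $\lceil n/5\rceil$, marked as

$$(\emptyset,\{k\}),\quad(\emptyset,\{k\}),\quad(J,\emptyset),\quad(\{j\},J\setminus\{k\}),\quad(\{l\},J\setminus\{k\}).$$

In every group $e_k\in QV_i(W)+V_i(W')$. Each column of either pattern is marked in at most two groups. So $\kappa=0$ for $m=2\lceil n/5\rceil$.

(b) By compactness of $O(d)$, an infinite $G$ contains matrices $Q_t\ne I$ that tend to $I$. These are eventually not diagonal, so along a subsequence $(Q_t)_{kj}\ne0$ for fixed $j\ne k$. Use three groups of size at most $\lceil n/3\rceil$, marked as

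$$(\emptyset,\{k\}),\quad(\{k\},\emptyset),\quad(\{j\},J\setminus\{k\}).$$

In the first and third groups $Q_tV_i(W)+V_i(W')$ contains $e_k$, and in the second it contains $Q_te_k\to e_k$. So $\kappa=0$ for $m=\lceil n/3\rceil$.

For sharpness, first let $d=2$. Corollary 1 provides the value $\lceil n/3\rceil/n$ for every $G$. Now let $G$ be finite and $m<2n/5$, and suppose that $\kappa=0$. The infimum is attained, so some unit vector $w$ lies in all the spaces $QV_i(W)+V_i(W')$. In particular every row has a mark in $W$ or $W'$.

If $w$ is parallel both to some $e_j$ and to some $Qe_k$, then the other two of the vectors $e_1,e_2,Qe_1,Qe_2$ are orthogonal to $w$. Every row then has $W'_{ij}=1$ or $W_{ik}=1$, so $n\le2m$. Otherwise $w$ is parallel to at most one of the four vectors. Then at most $m$ rows have a single mark, so $2n-m\le4m$. Both conclusions contradict $m<2n/5$. Hence $\kappa>0$, and a breakdown value of at least $2/5$ is attained.

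For $d>2$, let these groups act on the first two coordinates, and estimate the other coordinates by their medians. ∎

The three trade-offs rest on one construction. For $\ell(x)=a^\top x-b$ with all $a_j\neq0$, and for $\tau>0$, define

$$P_{j,\tau}(x)=x-(1-\tau)\,\ell(x)\,e_j/a_j .$$

This affine map changes only coordinate $j$, satisfies $\ell\circ P_{j,\tau}=\tau\ell$, and has inverse $P_{j,1/\tau}$.

**Lemma 3.** *Let $0\le s\le d$ and $c(W)\le f_k(W')+s$. Let $\Omega$ be an open set of datasets of full measure, defined by a condition on the first $s$ rows. For $X\in\Omega$, let $(a,b)$ be a continuous function of those rows such that all $a_j\ne0$ and $\ell(x_i)=0$ for $i\le s$. Let $E$ have positive measure, and let $F_1,F_2,\dots$ be measurable sets whose union has full measure.*

*Then there is an $M'$ such that for arbitrarily small $\tau>0$ we can find*

$$X\in E\cap\Omega,\qquad X'\in F_{M'},\qquad Y\in N_W(X),\qquad Y'\in N_{W'}(X')$$

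*with $Y=P_{k,\tau}(Y')$, where $\ell$ is the function belonging to $X$.*

*Proof.* Order the rows of $W$ so that the clean ones come first, and put $s'=\max(s,c(W))$. Each row $i>s'$ has a marked cell $j(i)$. For $0\le\tau\le1$, let $\Phi_\tau$ keep the first $s'$ rows and replace the others by

$$x_i'=x_i+(1-\tau)\,\ell(x_i)\,\big(e_k/a_k-e_{j(i)}/a_{j(i)}\big).$$

The last vector is orthogonal to $a$. So for fixed first $s$ rows this is a shear with determinant 1, which is inverted by changing the sign of its second term. By Fubini's theorem, $\Phi_\tau$ is a measure preserving homeomorphism of $\Omega$. Also $\Phi_\tau\to\Phi_0$ uniformly on compact sets as $\tau\to0$.

Choose $M'$ such that $E\cap\Phi_0^{-1}(F_{M'})$ has positive measure. For small $\tau>0$, Lemma 1 gives an $X\in E\cap\Omega$ with $X'=\Phi_\tau(X)\in F_{M'}$.

Put $y_i=x_i$ for $i\le s'$ and $y_i=P_{j(i),\tau}(x_i)$ for $i>s'$. Then $Y\in N_W(X)$. Put $Y'=P_{k,1/\tau}(Y)$. For $i\le s$ we have $y_i'=x_i=x_i'$. For $i>s'$ we have $\ell(y_i)=\tau\ell(x_i)$, so

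$$y_i'=y_i+(1-\tau)\,\ell(x_i)\,e_k/a_k=x_i' .$$

The remaining $s'-s\le f_k(W')$ rows of $Y'$ differ from those of $X'$ only in column $k$. Hence $Y'\in N_{W'}(X')$. ∎

**Proof of Proposition 4.** In (a) and (b), take $k$ with $f_k(W')=f(W')$.

(a) If the claim fails, then the set $E=E_M(W)$ for $\varphi=1/\lambda_d(\hat\Sigma)$ has positive measure for some $M$. Let $F_{M'}=E_{M'}(W')$ for $\varphi=\lambda_1(\hat\Sigma)$. Apply Lemma 3 with $s=d$. For $a$ take the generalized cross product of $x_2-x_1,\dots,x_d-x_1$, put $b=a^\top x_1$, and let $\Omega$ be the set where all $a_j\ne0$.

The linear part $B$ of $P_{k,\tau}$ satisfies $B^\top a=\tau a$. Therefore

$$\|a\|^2/M\le a^\top\hat\Sigma(Y)a=\tau^2a^\top\hat\Sigma(Y')a\le\tau^2M'\|a\|^2,$$

which is false for small $\tau$.

(b) Suppose that $E=E_M(W)$ has positive measure, and put $F_{M'}=E_{M'}(W')$. Apply Lemma 3 with $s=0$ and $\ell(x)=1_d^\top x-b$, where $b=\sqrt d\,M+1$. By equivariance

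$$1\le|\ell(\hat\mu(Y))|=\tau\,|\ell(\hat\mu(Y'))|\le\tau\,(\sqrt d\,M'+b),$$

which is false for small $\tau$.

(c) Let $Y\in N_W(X)$. If $f(W)\le q$, each column keeps at least $n-q$ original cells, so $L(e_j)\le\Delta$. Then $K\subset[-\Delta,\Delta]^d$ and $\lambda_1\le d\Delta^2$.

If $c(W)>q+d$, any $n-q$ rows include $d+1$ clean ones. Let $\delta>0$ be the smallest width of a simplex formed by $d+1$ cases of $X$. Then $L(u)\ge\delta\|u\|$, so $K$ contains the ball of radius $\delta$ around the origin.

For a unit vector $u$, let $v_0$ maximize $u^\top v$ over $K$, so that $u^\top v_0\ge\delta$. The subset $\frac34v_0+\frac14K$ of $K$ holds a fraction $4^{-d}$ of its volume. By the symmetry of $K$, its points satisfy $u^\top v\ge u^\top v_0/2$. Hence $u^\top\hat\Sigma_qu\ge4^{-d-1}\delta^2$, which bounds $\lambda_d$ from below.

If both conditions hold, the Mahalanobis and Euclidean distances agree up to factors that do not depend on $Y$. There are at least $q+1$ clean rows, so the optimal radius is bounded. Each optimal center is thus within a bounded distance of $q+1$ rows, and these contain an original cell in every column. So the centers are bounded, and so is their average $\hat\mu_q$. ∎

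**Proof of Corollary 3.** Put $r=n\varepsilon^+-1$ and $m=n\varepsilon^--1$. Either kind of explosion guarantee rules out explosion under $W_r^{\rm case}$ at almost every dataset. Proposition 4(a) with $W=W_m^{\rm cell}$ then gives $n-dm>r+d$. This says that $(r+1)+d(m+1)\le n$, which is (3). Conversely, under (3) every pattern with $f\le m$ has $c>r+d$. So by Proposition 4(c) the estimator $\hat\Sigma_r$ has both guarantees, even for cellwise explosion.

For location, put $r=n\varepsilon_1-1$ and $m=n\varepsilon_2-1$. Proposition 4(b) gives $n-dm>r$, which is the stated bound. The sufficient conditions say that $m\le r$, $n-r>r+d$ and $n-dm>r+d$. So Proposition 4(c) applies to $\hat\mu_r$. ∎

**Proof of Proposition 5.** (a) Order the rows of $W$ so that the clean ones come first. For almost every $Z$ there is a $\gamma_0$ with all slopes nonzero such that $\tilde x_i^\top\gamma_0=0$ for $i\le p$.

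In each row with a marked response, add $t\,\tilde x_i^\top\gamma_0$ to the response. In every other row that has a mark, change a marked regressor so that $\tilde x_i^\top\gamma_0=0$. This gives a dataset $Y_t\in N_W(Z)$.

Subtract $t\,\tilde x_i^\top\gamma_0$ from all responses of $Y_t$, using its current regressors, and call the result $Y'_t$. The rows with a marked response are now restored. The only other responses that change are those of the clean rows $i>p$, and there are at most $f_d(W)$ of these. Interchanging these rows of $W$ with rows that have a marked response shows that $Y_t'\in N_W(Z)$. If $\hat\gamma$ resisted $W$ at $Z$, then $\hat\gamma(Y_t)-\hat\gamma(Y_t')=t\gamma_0$ would be bounded in $t$, which it is not.

(b) Suppose that $E=E_M(W)$ has positive measure, and put $F_{M'}=E_{M'}(W')$. Let $\gamma_0$ be the coefficient vector with intercept $M+1$ that fits the first $p$ cases exactly. Let $\Omega$ be the set of datasets for which $x_1,\dots,x_p$ are linearly independent and all slopes of $\gamma_0$ are nonzero. This set is open and has full measure.

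Apply Lemma 3 with $s=p$, $k=d$ and $\ell(x,y)=y-\tilde x^\top\gamma_0$. The map $P_{d,\tau}$ replaces a response $y$ by $\tau y+(1-\tau)\tilde x^\top\gamma_0$. By equivariance

$$\hat\gamma(Y)=\tau\hat\gamma(Y')+(1-\tau)\gamma_0 .$$

Comparing intercepts gives $(1-\tau)(M+1)\le M+\tau M'$, which is false for small $\tau$.

(c) In both statements there are at least $d$ clean rows, so the contaminated design has full rank. Both minima are attained, since the first objective tends to infinity with $\|\gamma\|$ and the second problem reduces to finitely many linear programs.

Let $R$ be the largest absolute response in $Z$. Every row with an unmarked response has $r_i(0)\le R$, whatever its regressors. By general position and compactness of the unit sphere, there is a $\delta\in(0,1]$ such that for every $\gamma$ all but at most $p$ of the clean rows satisfy

$$r_i(\gamma)\ge\delta\|\gamma\|-R. \tag{6}$$

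The objective of $\hat\gamma_q$ is at most $R$ at $\gamma=0$. So any minimizer has $r_i(\gamma)\le R$ in at least $n-q$ rows, of which more than $p$ are clean. By (6), $\|\gamma\|\le2R/\delta$.

For $\hat\gamma_{\log}$, consider the ratios $T_i=(1+r_i(\gamma))/(1+r_i(0))$. We use three lower bounds:

- Rows with a marked response have $T_i\ge1/(1+\|\gamma\|)$, because $r_i(0)\le r_i(\gamma)+\|\gamma\|$.
- In $c(W)-p$ clean rows that satisfy (6), we have $T_i\ge\delta(1+\|\gamma\|)/(1+R)^2$.
- All remaining rows have $T_i\ge1/(1+R)$.

As $c(W)-p-f_d(W)\ge1$, multiplying these bounds gives

$$\prod_iT_i\ge\delta^n(1+R)^{-2n}(1+\|\gamma\|).$$

At a minimizer this product is at most 1, so $\|\gamma\|\le\delta^{-n}(1+R)^{2n}$. ∎

**Proof of Corollary 4.** Put $r=n\varepsilon_1-1$ and $m=n\varepsilon_2-1$, so that $m\le r$. The two stated inequalities are equivalent to $n-r>r+p$ and $n-dm>r+p$. They are necessary by Proposition 5(b), applied with $W'=W_r^{\rm case}$ and with $W=W_r^{\rm case}$ or $W=W_m^{\rm cell}$. They are sufficient by Proposition 5(c) with $q=r$. ∎
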